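# The best local heuristic for opinion formation: Exact overlap exponent and critical thinking time on sparse signed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer who knows whether one information source is reliable tries to classify the other sources of a noisy signed network. Fenoaltea and Lage-Castellanos compared three local heuristics for this task, and asked whether two of them retain a positive overlap with the truth at finite thinking time. We optimize over all local rules, with unlimited memory and computation, on Erdős–Rényi networks of size $N$, fixed average degree $k>1$ and fixed noise $0<r<1/2$, under their random update schedule. If the thinking time is $o(\log N)$, the best expected overlap is $N^{-\min\{1,\,2rk/(k-1)\}+o(1)}$, and one pass of the random neighbor rule already attains this exponent. We also find the exact exponent for thinking time $a\log N$ with $a<1/(k-1)$. When $k(1-2r)^2>1$, a non-vanishing overlap becomes possible at the sharp threshold
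$$a_c=\min\Big\{\frac1{k-1},\ \frac1{k(1-2r)^2-1}-\frac1{k-1}\Big\}.$$
There the exponent vanishes continuously if $k(1-2r)^2\ge (k+1)/2$, and jumps to zero otherwise.

**keywords:** Local rules, Signed network, Thinking time, Information percolation, Phase transition

## 1 Introduction

A reader can often tell that two sources of information disagree without knowing which one to believe. Medo, Mariani and Lü [2] modeled this by an observer who starts from one trusted source and follows noisy links of trust and distrust. Assuming homogeneous mixing, they found that copying from a random neighbor (RN) gives an overlap with the truth of order $N^{-2r}$. They also simulated a majority rule (MR). Meng, Medo and Buechel [3] compared simple heuristics with Bayesian inference.

Fenoaltea and Lage-Castellanos [1] added a belief propagation (BP) rule and a *thinking time* $\tau$, the average number of updates per opinion. They conjectured that every local rule is fragile to the size of the network. They left open whether the BP and MR overlaps have a positive limit at finite $\tau$.

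In statistics this setting is the censored block model. An observer of the whole network can obtain a positive overlap exactly when $k(1-2r)^2>1$ [4, 5, 6]. In the related stochastic block model, algorithms of bounded radius fail without side information [7], and so do local streaming algorithms [8]. Other work treats majority dynamics on growing acyclic graphs [9] and the value of depth when every node carries a feature [10]. The impossibility results are the closest to ours, but they rest on each estimate depending only on a small neighborhood. In [1], even the first pass links each opinion to the seed by a long path. To our knowledge, neither the best decay rate nor the necessary thinking time was known.

Here we determine both, for fixed average degree and the random schedule of [1]. At finite thinking time the overlap of every local rule vanishes, and no rule has a better exponent than RN. Improving the exponent takes thinking time of order $\log N$.

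We use the information-percolation inequality of Abbe and Boix [6] (see also [11]) and sums over self-avoiding paths in the tradition of [12, 13]. The main new step is a sharp bound for percolation on the links that can influence a given opinion. Paths in this set may run backward in time. We control them by a diagram expansion, a method familiar from high-dimensional percolation [14].

## 2 Opinion formation processes

### 2.1 The framework

Fix $k>1$ and $0<r<1/2$, and write
$$\theta=1-2r,\qquad \lambda=k-1,\qquad L=\frac{\log N}{\lambda}.$$
The network $G$ has $N$ nodes, and each link is present independently with probability $p=k/(N-1)$. The types $s_i\in\{\pm1\}$ are independent and uniform. The observed sign of a link is $J^o_{ij}=s_is_j\varepsilon_{ij}$, where the $\varepsilon_{ij}$ are independent signs of mean $\theta$. Initially only the seed $i^*$ is visited, and its type is known.

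As in [1], the schedule has two phases.

1. *Exploration.* The observer repeatedly visits a uniformly random unvisited node that has a visited neighbor, until the component of the seed is exhausted. This counts as one unit of thinking time.
2. *Revision.* The observer makes $\lfloor(\tau-1)(N-1)\rfloor$ independent uniform picks among the nodes other than the seed. Picks outside the component of the seed have no effect.

Visits and effective picks are called *updates*. The final opinion on $v$ is a number $\langle o_v\rangle\in[-1,1]$, equal to zero if $v$ is never visited. We study the expected overlap
$$q=\mathbf E\,\frac1N\sum_v\langle o_v\rangle s_v .$$

### 2.2 Local rules

A *local rule* keeps a record of arbitrary size at each visited node. The record of the seed is its type. An update of $i$ computes a new record from three inputs: the old record of $i$, the records of its visited neighbors, and the observed signs of the links from $i$ to those neighbors. The final opinion on $i$ is a function of its record.

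All these functions may depend on $k$, $r$, the unsigned network, the whole schedule and independent randomness. RN and MR are local rules. So is BP, with the incoming messages as the record.

### 2.3 The optimal local rule

Let each update copy every sign that it can read, and let the final opinion be the more probable type given the record. Every other rule can be simulated from these records. Moreover, knowing the unsigned network and the schedule does not change the posterior. This rule therefore attains the largest possible overlap, which we denote by $q^*$. In particular, $q^*$ is nondecreasing in $\tau$.

## 3 Results and discussion

Throughout, $N\to\infty$ with $k$ and $r$ fixed, and $\tau/\log N\to a\in[0,\infty)$. We write $x_+=\max\{x,0\}$. The proofs are in the appendices.

### 3.1 The optimal overlap

**Theorem 1.** *If $0\le a<1/(k-1)$, then $q^*=N^{-\gamma(a)+o(1)}$, where*
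$$\gamma(a)=\max_{1\le\beta\le2}\ \frac1\beta\left[1-\big(k\theta^\beta-1\big)_+\Big(a+\frac1{k-1}\Big)\right]_+ .\tag{1}$$

To interpret Eq. (1), suppose that on average $n$ paths of length $\ell$ carry information from the seed to a node. If $n<1$, the node must be lucky to have one, and the overlap is about $n\theta^\ell$. If $n>1$, a vote among the paths gives about $\sqrt n\,\theta^\ell$, until this reaches one. Eq. (1) results from optimizing over $\ell$. The harder half of the theorem is that no other use of the available signs improves the exponent.

### 3.2 The critical thinking time

**Theorem 2.** *Suppose $k\theta^2>1$, and let*
$$a_c=\min\Big\{\frac1{k-1},\ \frac1{k\theta^2-1}-\frac1{k-1}\Big\}.\tag{2}$$
*If $a<a_c$, then $\gamma(a)>0$, so $q^*$ vanishes polynomially. If $a>a_c$, then $\liminf q^*>0$.*

For $k\theta^2\le1$, even an observer of the whole network has vanishing overlap [6]. The corresponding condition in [1] has $k-1$ in place of $k$ because its derivation gives each node exactly $k$ neighbors.

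The two terms in Eq. (2) give different transitions.

- If $k\theta^2\ge(k+1)/2$, revision gradually restores the signal lost during exploration, and $\gamma(a)\to0$ as $a\uparrow a_c$.
- If $1<k\theta^2<(k+1)/2$, then $a_c=1/(k-1)$, whatever the noise. This is the time at which one record comes to cover a positive fraction of the network. Taking $\beta=2$ in Eq. (1) gives
$$\gamma(a)\ge\frac12-\frac{k\theta^2-1}{k-1}>0\qquad\text{for all }a<a_c,$$
so the exponent jumps.

### 3.3 Performance comparison

Put
$$\gamma_1=\min\Big\{1,\frac{2rk}{k-1}\Big\},\qquad \gamma_2=\min\Big\{1,\frac{4r(1-r)k}{k-1}\Big\}.$$

**Theorem 3.**

1. *If $\tau=o(\log N)$, then $q^*=N^{-\gamma_1+o(1)}$.*
2. *RN with $\tau=1$ has $q=N^{-\gamma_1+o(1)}$.*
3. *BP with $\tau=1$, scored by its probabilistic opinions as in [1], has $q\le N^{-(\gamma_1+\gamma_2)/2+o(1)}$.*

Part 1 answers the question of [1]: at fixed degree and fixed thinking time, the BP and MR overlaps tend to zero. Part 2 shows that the exponent $2r$ of [1, 2] is the large-$k$ limit of the true one.

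If $k\theta>1$, then $\gamma_2>\gamma_1$, so one pass of BP scores polynomially worse than one pass of RN. This comparison depends on the score, which is linear in the opinion and so penalizes the cautious opinions of BP.

## 4 Conclusion

On sparse random networks explored in random order, no local rule improves on the exponent of random copying within thinking time $o(\log N)$. When $k\theta^2>1$, fragility can be overcome, and Eq. (2) gives the required time to first order.

The rule that reaches this threshold has unlimited memory, so it is a benchmark and not a model of human reasoning. We have not shown that BP reaches the threshold, nor identified the limiting overlap above it. Growing degrees and schedules chosen by the observer are not covered.

## Appendix A. Derivation of the growth estimate

The letters $c,C$ denote positive constants independent of $N$. A probability is *negligible* if it is smaller than every power of $1/N$.

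Give each node other than the seed two independent Poisson clocks of rate one, one for each phase. An unvisited node with a visited neighbor is *waiting*, and it is visited at the next ring of its first clock. This reproduces the exploration order. Deleting nodes can only delay the other visits.

The second clocks generate the revision picks. Up to negligible probability, the picks include all rings before time $(\tau-2)_+$ and none after time $\tau$. We may therefore run revision for time $\tau$ in upper bounds on $q^*$, and for time $(\tau-2)_+$ in lower bounds.

The probability that $n$ given nodes have rings in a given order within an interval of length $t$ is $g_n(t)=\mathbf P(\mathrm{Poi}(t)\ge n)$. For $z>1$,
$$\sum_{n\ge0}z^ng_n(t)=\frac{ze^{(z-1)t}-1}{z-1}\le C e^{(z-1)t}.\tag{A.1}$$

**Lemma A.** *There is $\alpha>0$ with $ke^{-k\alpha}<1$ such that the following holds for every fixed $\delta>0$. Explore a random graph with $N'=N-o(N)$ nodes and link probability $p$, starting with $n\le\sqrt N$ waiting nodes. Except with probability $Ce^{-cn}$, at least $\alpha N$ other nodes are visited by time $(1+\delta)L$.*

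*Proof.* The function $f(x)=1-e^{-kx}-x$ has a positive maximum at $(\log k)/k$. Choose $\alpha'>\alpha>(\log k)/k$ with $f(\alpha')>0$. On $(0,\alpha']$ we have $f(x)\ge cx$ and $1/f(x)=1/(\lambda x)+O(1)$.

With the usual formal continuation after extinction, the number of waiting nodes after $j$ visits has law
$$B_j=n-j+\mathrm{Bin}\big(N'-n,\,1-(1-p)^j\big).\tag{A.2}$$
For fixed $\epsilon>0$, Chernoff's bound gives $B_j\ge(1-\epsilon)(n+Nf(j/N))$ except with probability $e^{-c(n+j)}$. Take a union bound over $j\le\alpha'N$.

Given the $B_j$, the time $S$ of these visits is a sum of independent exponentials with rates $B_j\ge c(n+j)$. Its mean is at most $(1+\delta/2)L$ if $\epsilon$ is small. With $x=cn/2$,
$$\mathbf Ee^{x(S-\mathbf ES)}\le \exp\Big(x^2\sum_jB_j^{-2}\Big)=e^{O(n)}.$$
Markov's inequality completes the proof. ∎

## Appendix B. Derivation of the upper bound

### B.1 Reduction to a sum over paths

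Fix a small $\delta>0$ and set
$$L'=(1+2\delta)L,\quad \Theta=L'+\tau,\quad R=\lceil\log^2N\rceil,\quad \ell_0=R\lceil\log N\rceil,\quad n_0=\lceil\log^7N\rceil .$$

Pause the exploration after $n_0$ visits. The event that it has already died out contributes at most $n_0/N$ to $q^*$. Otherwise let $A$ be the visited set and $O$ the waiting set. By Eq. (A.2) and Chernoff's bound, we may assume $\lambda n_0/2\le|O|\le2kn_0$. Condition on this history and restart the clocks at zero.

The nodes of $A\cup O$ contribute at most $N^{-1+o(1)}$, so fix $v\notin A\cup O$. Contract $A\cup O$ to one node $\rho$, obtaining a simple graph $\hat G$. Its edges are independent. They have probability at most $|O|p$ at $\rho$ and probability $p$ elsewhere. The updates of $\rho$ are one at time zero and all later updates of its members.

An exploration update at time $t$ has *date* $\min\{t,L'\}$. A revision update at time $t$ has date $L'+t$. Dates lie in $[0,\Theta]$ and are nondecreasing along the schedule.

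A *chain* is a sequence of updates, in increasing order, in which consecutive updates are at adjacent nodes. Its *duration* is the difference between its last and first dates. Let $\mathcal C$ be the set of nodes of $\hat G$ at which some chain to $v$ starts. Let $\mathcal Q$ be the set of self-avoiding paths $\pi$ in $\hat G[\mathcal C]$ that start at $\rho$ and either

- end at $v$ and have $|\pi|\le\ell_0$ edges, or
- avoid $v$ and have exactly $\ell_0$ edges.

We use [6, Proposition 3.2 and Theorem 3.6]. For any fixed graph $H$, with types and noise as in Section 2.1, these state that
$$\mathbf E\big[\mathbf E[s_is_j\mid J^o_H]^2\big]\le\mathbf P\big(i\text{ and }j\text{ are connected in bond percolation on }H\text{ with parameter }\theta^2\big).$$

Let $M_v$ be the posterior mean of $s_v$ given the optimal record at $v$. By induction on the updates, this record contains only $s_{i^*}$ and signs of links whose ends lie in $\mathcal C$ after contraction. Take an open path of such links from $i^*$ to $v$, start it at its last node in $O$, and truncate it after $\ell_0$ edges. The result projects to a member of $\mathcal Q$. Hence
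$$\mathbf E[M_v^2\mid G,\text{clocks}]\le|O|\sum_{\pi\in\mathcal Q}\theta^{2|\pi|}.\tag{B.1}$$

Let $\mathcal E$ be the event that no self-avoiding path of $\hat G$ with more than $R$ edges carries a chain.

**Proposition B.1.** *The complement of $\mathcal E$ has negligible probability. Fix $1<z<k$, put $\mu=z-1$, and suppose that*
$$\eta:=\min\{\mu(2L-\Theta)/2,\ \lambda L-\mu\Theta\}\ge c\log N .$$
*Then*
$$\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_{\pi\in\mathcal Q}(z/k)^{|\pi|}\Big]\le N^{-1+o(1)}e^{\mu\Theta}.$$

This implies the upper bound in Theorem 1. We may assume $\gamma(a)>0$. Take a maximizing $\beta$ in Eq. (1) and set $z=\max\{k\theta^\beta,1+\delta\}$. The hypothesis on $\eta$ holds for small $\delta$, because $a<1/\lambda$ and $\gamma(a)>0$. Eq. (B.1), the inequality $\|\cdot\|_2\le\|\cdot\|_\beta$ for sequences, and Jensen's inequality give
$$\mathbf E\big[\mathbf 1_{\mathcal E}|M_v|\big]\le|O|^{1/2}\Big(\mathbf E\,\mathbf 1_{\mathcal E}\sum_{\pi\in\mathcal Q}\theta^{\beta|\pi|}\Big)^{1/\beta}\le N^{-\gamma(a)+O(\delta)+o(1)}.$$
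Since $\mathbf E[\langle o_v\rangle s_v]\le\mathbf E|M_v|$ and $\gamma(a)\le1$, letting $\delta\to0$ proves the bound.

The rest of this appendix proves Proposition B.1.

### B.2 The probability of disjoint chains

Fix $\kappa$ with $e^{-k\alpha}<\kappa<1/k$. For an interval $I$ of dates, let $t_1$ and $t_3$ be the lengths of its parts before and after $L'$. Define
$$w_n(I)=\sum_{n_1+n_2+n_3=n}g_{n_1}(t_1)\,\kappa^{n_2}\,g_{n_3}(t_3).$$
By Eq. (A.1), for each fixed $1<x<1/\kappa$,
$$\sum_nx^nw_n(I)\le Ce^{(x-1)|I|}.\tag{B.2}$$

**Lemma B.2.** *Let $D$ be a fixed graph on at most $\log^6N$ nodes of $\hat G$. Take disjoint sequences of distinct nodes of $D\setminus\{\rho\}$, of lengths $m_i$, and intervals $I_i$. Given $D\subseteq\hat G$, the probability that every sequence has updates in order, with dates in its interval, is at most $2\prod_iw_{m_i}(I_i)$.*

*Proof.* Delete the nodes of $D\setminus\{\rho\}$, and let $Z$ be the set of nodes outside $A\cup O$ that are then visited by time $(1+\delta)L$. By Lemma A, $|Z|\ge\alpha N$ except with probability $Ce^{-cn_0}$. Given $Z$, the clocks of the deleted nodes and their links to $Z$ are independent and have their original laws.

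A deleted node can be visited after $L'$ only if it has no link to $Z$ or no ring in $[(1+\delta)L,L']$. This has probability at most $(1-p)^{\alpha N}+e^{-\delta L}\le\kappa$.

Each sequence splits into visits before $L'$, visits after $L'$, and revisions. The resulting conditions concern different nodes, so their probabilities multiply. Summing over the splits gives $\prod_iw_{m_i}(I_i)+Ce^{-cn_0}$. The product is at least $\kappa^{\log^6N}$, so it dominates the second term. ∎

If $\mathcal E$ fails, some path with $n=\lfloor R/2\rfloor$ nodes avoids $\rho$ and carries a chain. This has probability at most $2Nk^nw_n([0,\Theta])$, which is negligible by Eq. (B.2) with $k<x<1/\kappa$.

### B.3 A diagram for every path

A *diagram* on $\pi$ is a subgraph of $\hat G$ built from $\pi\cup\{v\}$ by adding ears one at a time. An *ear* is a path with new edges and new inner nodes, whose two distinct ends are already present. The path $\pi$ and the ears are cut into *pieces*, each carrying a chain in one of its two directions. The *score* of the diagram is
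$$\Phi=\mu\sum_{\text{pieces of }\pi}\text{duration}+\lambda\sum_{\text{pieces of ears}}\text{duration}-\lambda L\cdot\#\{\text{ears}\}.$$

**Lemma B.3.** *Every $\pi\in\mathcal Q$ has, for some $0\le m\le|\pi|$, a diagram with at most $2m+1$ pieces on $\pi$, at most $2m$ ears of at most two pieces each, and $\Phi\le\mu\Theta-m\eta$.*

*Proof.* For $x\in\mathcal C$, let $T_x$ be its first update and $U_x$ its last update that starts a chain to $v$. Write $t(x)\le u(x)$ for their dates. If $x\ne\rho$, choose a *down edge* from $x$ to a neighbor with earlier $T$. If $x\ne v$, choose an *up edge* to a neighbor with later $U$. Both neighbors lie in $\mathcal C$. Down edges lead to $\rho$ and up edges lead to $v$, along paths that carry chains.

**Step 1: a shortest zigzag.** For nodes $x,y$ of $\pi$, write $x\to y$ if the stretch of $\pi$ from $x$ to $y$ carries a chain ending no later than $U_y$. We allow $x=y$. The relation passes to substretches. It is preserved if $y$ moves along its up edge, or $x$ along its down edge, provided that edge is on $\pi$. Indeed, such a move either shortens the chain or extends it by an update $U$ or $T$.

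Let $\mathrm{ex}(x)$ be the node reached from $x$ by following up edges for as long as they lie on $\pi$. Thus $x\to\mathrm{ex}(x)$.

A *zigzag* is a sequence $b_0,h_1,b_1,\dots,h_m,b_m,h_{m+1}$ of nodes of $\pi$ such that $b_0=\rho$, the node $h_{m+1}$ is the other end of $\pi$, and each $b_j$ satisfies $b_j\to h_i$ for the adjacent terms $h_i$. The nodes need not be in path order. A zigzag with $m=|\pi|$ exists: let the $b_j$ be all the nodes in order, and let $h_j$ be whichever of $b_{j-1},b_j$ has the later $U$.

Take $m$ minimal. Since no terms can be skipped,
$$b_j\to h_i\ \text{ implies }\ i\in\{j,j+1\}.\tag{B.3}$$
In particular the $b_j$ are distinct, and so are the $h_i$. For the same reason, $b_j\to x$ and $b_{j'}\to x$ imply $|j-j'|\le1$.

Call $h_1,\dots,h_m$ *peaks* and $b_1,\dots,b_m$ *valleys*. Move each valley along down edges until its down edge is off $\pi$. Replace each peak $h$ by $\mathrm{ex}(h)$. Finally, whenever $\mathrm{ex}(b_{j-1})=\mathrm{ex}(b_j)$, let $h_j$ be this node. The zigzag stays minimal, so no valley is $\rho$ and no peak is $v$. Every peak now has its up edge off $\pi$, and
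$$\mathrm{ex}(b)=\mathrm{ex}(b')\text{ for distinct valleys }b,b'\ \text{ implies that this node is a peak.}\tag{B.4}$$

For $1\le j\le m$ put $P_j=u(h_j)$ and $V_j=t(b_j)$. Put $V_0=0$ and $P_{m+1}=\Theta$. The stretch between adjacent terms $b_j,h_i$, called a *run*, carries a chain of duration at most $P_i-V_j$.

The $2m+1$ runs form a walk from one end of $\pi$ to the other. Keeping only the part of each run not covered earlier cuts $\pi$ into at most $2m+1$ pieces. Their contribution to $\Phi$ is at most
$$\mu\Theta+2\mu\sum_{j=1}^m(P_j-V_j).\tag{B.5}$$
Any better bound on the duration of a run improves Eq. (B.5) accordingly.

**Step 2: up-ears.** Call a peak *high* if $P_j>\Theta-L$, and put the high peaks on a list. For each listed node in turn, follow up edges until the graph built so far is hit, and add this *up-ear*.

A valley $b$ is *blocked* if an up-ear ends at $b$ through the down edge of $b$. When this happens and $\mathrm{ex}(b)\notin\{h_1,\dots,h_{m+1}\}$, append $\mathrm{ex}(b)$ to the list.

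The listed nodes are distinct by Eq. (B.4). Their up edges are off $\pi$, and no edge is the up edge of both its ends. So each up-ear does have new edges.

An up-ear from $x$ to $y$ contributes
$$\lambda\big(\Theta-L-u(x)\big)-\lambda\big(\Theta-u(y)\big)$$
to the score. Charge the first term to the peak or valley that put $x$ on the list. Call $\lambda(\Theta-u(y))\ge0$ the *rebate* of the ear. A peak of date $P$, high or not, is thus charged $-\lambda(P-\Theta+L)_+$.

**Step 3: the valleys.** Once all up-ears are present, we assign a total charge $\psi$ to each valley $b=b_j$. Write $V=V_j$. In cases (a)–(c), $b$ is not a high peak.

(a) *$b$ is not blocked.* No up-ear starts at $b$, by Eq. (B.4), so its down edge is unused. If $V<L$, follow down edges from $b$ until the graph built so far is hit, and add this *down-ear*. Its duration is at most $V$. Whether or not $V<L$, we get $\psi\le-\lambda(L-V)_+$.

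(b) *$b$ is blocked and put $\mathrm{ex}(b)$ on the list.* Give $b$ the rebate of the blocking ear. Since $u(\mathrm{ex}(b))\ge u(b)$, we get $\psi\le-\lambda L\le-\lambda(L-V)_+$.

(c) *$b$ is blocked and $\mathrm{ex}(b)=h_i$.* By Eq. (B.3), the stretch from $b$ to $h_i$ is a run. It consists of up edges, so its duration can be bounded by $P_i-u(b)$ instead of $P_i-V$. With the rebate of the blocking ear, and since $\mu<\lambda$,
$$\psi=-\mu(u(b)-V)-\lambda(\Theta-u(b))\le-\mu(\Theta-V).$$

Now suppose that $b$ is also a high peak, and write $P=u(b)$. Follow down edges from $b$ for as long as they run along the up-ear that starts at $b$. Let $y$ be the node reached.

(d) *$y$ is not the far end of that ear, and its down edge is in no up-ear.* If $V<L$, add a down-ear from $y$. Since $t(y)\le V$, again $\psi\le-\lambda(L-V)_+$.

(e) *Otherwise,* either the ear from $b$ ends at $y$, or another up-ear ends at $y$ through the down edge of $y$. Give $b$ the rebate of its own ear in the first case, and of the other ear in the second.

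The stretch of the ear from $b$ to $y$ consists of up edges and also of down edges. Make it a separate piece, of duration at most $\min\{u(y)-P,V\}$. Moreover, by Eq. (B.3), one run joins $b$ to itself and can be dropped from Eq. (B.5). Together these savings give
$$\psi\le-\mu(P-V)-\lambda(\Theta-P-V)_+ .$$

Nothing has been used twice. Each run has at most one valley as an end term. The nodes $b$ in (a)–(c), and the nodes $y$ that are not far ends, are all distinct. Hence the down-ears have new edges, and no two valleys claim the same ear through their down edges. Along the last edge of an ear claimed in that way, $T$ increases. Along an ear claimed by its own starting node, $T$ decreases. So no rebate is claimed twice. Each peak and each valley has created at most one ear.

**Step 4: adding up.** Pair each valley that is a high peak with itself, and pair the other valleys and peaks arbitrarily. Then $\Phi\le\mu\Theta+\sum F$, where a pair with dates $P,V$ contributes
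$$F=2\mu(P-V)-\lambda(P-\Theta+L)_++\psi .$$
Let $d=P-V\le\Theta$ and $\Delta=2L-\Theta>0$. In cases (a), (b) and (d),
$$F\le2\mu d-\lambda(d+\Delta)_+\le\max\{-2\mu\Delta,\ 2(\mu\Theta-\lambda L)\}.$$
In case (c),
$$F\le2\mu P-\mu\Theta-\lambda(P-\Theta+L)_+\le\max\{-\mu\Delta,\ \mu\Theta-\lambda L\}.$$
In case (e) we have $d\ge0$, and
$$F\le\mu d+\lambda\min\{\Theta-P,V\}-\lambda L\le\mu d+\tfrac\lambda2(\Theta-d)-\lambda L\le\max\{-\lambda\Delta/2,\ \mu\Theta-\lambda L\}.$$
Each final inequality evaluates a piecewise linear function at its breakpoint and endpoints. In all cases $F\le-\eta$. ∎

### B.4 Counting diagrams

On $\mathcal E$, every piece has at most $R$ edges. So the diagram of Lemma B.3 has at most $\log^6N$ nodes. If $\pi$ avoids $v$, then also $2m+1\ge\ell_0/R\ge\log N$.

Enclose the dates of each piece in an interval with integer ends, of length at most its duration plus two. For given $m$, there are $(\log N)^{O(m+1)}$ choices for the numbers of pieces and ears, their directions, these intervals, and the positions where the ears attach. This bound is uniform in the lengths of the pieces.

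Next count the labelings of the nodes and multiply by the probability that the edges are present. A path with $n$ edges and prescribed ends gives at most $|O|k^n/(N-1)$. This applies to every ear, and to $\pi$ if it ends at $v$. Otherwise $\pi$ gives an extra factor $N$. The weight $(z/k)^{|\pi|}$ replaces $k$ by $z$ on $\pi$.

The inner nodes of different pieces are disjoint and differ from $\rho$, so Lemma B.2 applies to them. Now sum over the lengths of the pieces using Eq. (B.2). A piece of $\pi$ gives $Ce^{\mu|I|}$, and a piece of an ear gives $Ce^{\lambda|I|}$. Since $1/N=e^{-\lambda L}$, the exponents add up to the score, with an error $O(m+1)$. Therefore
$$\mathbf E\Big[\mathbf 1_{\mathcal E}\sum_{\pi\in\mathcal Q}(z/k)^{|\pi|}\Big]\le\frac{e^{\mu\Theta}}N\sum_{m\ge0}(\log N)^{O(m+1)}e^{-m\eta}\big(1+N\mathbf 1_{\{2m+1\ge\log N\}}\big).$$
The sum is $N^{o(1)}$ because $\eta\ge c\log N$. This proves Proposition B.1. ∎

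## Appendix C. Derivation of the matching lower bounds

Fix $v\ne i^*$. Let $\mathcal P$ be a family of self-avoiding paths from $i^*$ to $v$, determined by $G$ and the clocks, whose signs all reach the optimal record at $v$. Put
$$Y=\sum_{\pi\in\mathcal P}\prod_{e\in\pi}\varepsilon_e,\qquad \phi(x)=\max\{-1,\min\{1,x\}\}.$$
A local rule can compute $s_vY=s_{i^*}\sum_{\pi}\prod_{e\in\pi} J^o_e$ and output $\phi(s_vY/W)$. Our constructions are symmetric in $v$, so
$$q^*\ge\mathbf E\,\phi(Y/W)\qquad\text{for every }W>0.\tag{C.1}$$

### C.1 Fast paths

Let $a<1/\lambda$ and $\vartheta=a+1/\lambda$. Fix a speed $\nu\in(0,k]$, a small $\delta>0$ and a large even integer $K$.

Pack as many consecutive windows of length $K/\nu$ as possible into the exploration interval $[0,(1-\delta)L]$, and then into the revision interval $[0,(\tau-2)_+]$. Let $\ell/K$ be the total number of windows, so that $\ell\sim\nu(\vartheta-\delta/\lambda)\log N$.

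A self-avoiding path $i^*=x_0,\dots,x_\ell=v$ of $G$ is *fast* if each successive block of $K$ nodes among $x_1,\dots,x_\ell$ rings in order within the corresponding window. Put
$$\zeta=g_K(K/\nu),\qquad\chi=k\zeta^{1/K},\qquad n=\frac{\chi^\ell}{N-1}.$$
The expected number of fast paths is $(1-o(1))n$.

By Cramér's theorem, $\chi\to ke^{-I(\nu)}$ as $K\to\infty$. Here $I(\nu)=\log\nu-1+1/\nu$ for $\nu\ge1$, and $I(\nu)=0$ otherwise. In particular $\chi>1$ for large $K$. Also $\chi^\ell\le k^\ell g_\ell(\ell/\nu)\le e^{\lambda\ell/\nu}$, so $n\le N^{\lambda a+o(1)}\le N^{1-c}$.

A *shortcut* of $\pi$ is a path that joins two distinct nodes of $\pi$, has all its edges and inner nodes off $\pi$, and whose inner nodes ring in order during the exploration interval. Given that $\pi$ is fast, Eq. (A.1) bounds the expected number of shortcuts by
$$C\ell^2p\,e^{\lambda(1-\delta)L}=o(1).$$

Suppose that a fast path has no shortcut. Then no node of $\pi$ visited by time $(1-\delta)L$ has an earlier visited neighbor across an edge off $\pi$: tracing the visits backward from that neighbor would produce a shortcut. Hence each $x_j$ in an exploration block is visited with $x_{j-1}$ as its only visited neighbor. The remaining blocks are updated in order during revision. So all signs of $\pi$ reach $v$.

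An *excursion* of a second path $\pi'$ is a subpath whose ends are on $\pi$ and whose edges and inner nodes are off $\pi$.

**Lemma C.** *Condition on $\pi$ being fast.*

1. *The expected number of fast paths with one excursion, sharing exactly the first $j_1$ and the last $j_2$ edges of $\pi$, is at most $Cn\chi^{-j_1-j_2}$.*
2. *The expected number with at least two excursions and $j$ shared edges is at most $N^{-1+o(1)}n\chi^{-j}$.*

*Proof.* A path with $g$ excursions meets $\pi$ in $g+1$ stretches, which may be single nodes. Fix their positions in both paths, in one of at most $(\ell+1)^{3(g+1)}$ ways. In part 1 the positions are already prescribed.

With $j$ shared edges, the path has $\ell-j$ new edges and $\ell-j-g$ new nodes. At least $(\ell-j)/K-2(g+1)$ of its blocks avoid $\pi$. The expected number of such fast paths is therefore at most
$$(N-1)^{\ell-j-g}\,p^{\ell-j}\,\zeta^{(\ell-j)/K-2(g+1)}=\zeta^{-2g-2}\,n\chi^{-j}(N-1)^{1-g}.$$
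Take $g=1$ for part 1. Sum over the positions and over $g\ge2$ for part 2. ∎

### C.2 The lower bound in Theorem 1

Let $\Lambda=\log^2N$. Let $\mathcal P$ consist of the fast paths $\pi$ such that:

- $\pi$ has no shortcut;
- every other fast path makes exactly one excursion from $\pi$;
- for each $0\le j\le\ell/2$, at most $\Lambda(1+n\chi^{-j})$ fast paths share the first $j$ or the last $j$ edges of $\pi$.

By Lemma C and Markov's inequality, a fast path has these properties with conditional probability $1-o(1)$. Hence $\mathbf EY=(1-o(1))n\theta^\ell$. The case $j=0$ shows that $|\mathcal P|\le\Lambda(1+n)$ always.

Condition on $G$ and the clocks. An edge has the same position in all paths of $\mathcal P$ that contain it. Call its position from the nearer end its *depth* $j\in\{1,\dots,\ell/2\}$, and reveal the $\varepsilon_e$ in order of increasing depth.

When an edge of depth $j$ is revealed, each path through it still has at least $\ell-2j$ hidden edges. If $n_e$ paths use the edge, the conditional mean of $Y$ changes by at most $2n_e\theta^{\ell-2j}$. At depth $j$ we have $n_e\le\Lambda(1+n\chi^{-j})$ and $\sum_e n_e=2|\mathcal P|$. The squares of the increment bounds thus sum to at most
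$$8\Lambda^2(1+n)\sum_{j=1}^{\ell/2}(1+n\chi^{-j})\theta^{2(\ell-2j)}\le C\sigma^2\log^5N,\qquad \sigma^2:=(1+n)(1+n\theta^{2\ell}).$$
For the last inequality, note that $n\chi^{-j}\theta^{2(\ell-2j)}$ is monotone in $j$. It equals $n\theta^{2\ell}$ at $j=0$ and $\sqrt{n/(N-1)}\le1$ at $j=\ell/2$.

The conditional mean of $Y$ is $|\mathcal P|\theta^\ell\le\Lambda\sigma$. By Azuma's inequality, $|Y|\le W:=\sigma\log^4N$ except with negligible probability. Since $|Y|\le N$ always, Eq. (C.1) gives
$$q^*\ge N^{-o(1)}\frac{n\theta^\ell}\sigma\ge N^{-o(1)}\min\{n\theta^\ell,\ \sqrt n\,\theta^\ell,\ 1\}.$$

Let $K\to\infty$ and $\delta\to0$, and optimize over $\nu$, including $\nu=0$ by continuity. We obtain
$$\liminf\frac{\log q^*}{\log N}\ge\min\Big\{0,\ \max_{0\le\nu\le k}\ \min_{1/2\le w\le1}\Psi(\nu,w)\Big\},$$
where
$$\Psi(\nu,w)=w\big[\vartheta\nu(\log k-I(\nu))-1\big]+\vartheta\nu\log\theta .$$
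The function $\Psi$ is continuous, concave in $\nu$ and affine in $w$, so the maximum and minimum commute. For $w=1/\beta$, the maximum is at $\nu=k\theta^\beta$ if this exceeds one, and at $\nu=0$ otherwise. Its value is $\beta^{-1}[\vartheta(k\theta^\beta-1)_+-1]$. The lower bound is therefore $-\gamma(a)$, which completes the proof of Theorem 1. ∎

### C.3 Proof of Theorem 2

For $a<a_c$, take $\beta=2$ in Eq. (1).

For $a>a_c$, use $\phi(x)\ge x-x^2$ and $W=2\mathbf EY^2/\mathbf EY$ in Eq. (C.1). This gives $q^*\ge(\mathbf EY)^2/(4\mathbf EY^2)$. By monotonicity in $\tau$, two cases suffice.

*Case $a_c<a<1/\lambda$.* Let $\nu=k\theta^2$, and let $\mathcal P$ be the fast paths without shortcuts. Since $\vartheta(k\theta^2-1)>1$, large $K$ and small $\delta$ give $\chi\theta^2>1$ and $n\theta^{2\ell}\ge1$. Two paths sharing $j$ edges contribute $\theta^{2(\ell-j)}\ge0$ to $\mathbf EY^2$. Lemma C therefore yields
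$$\mathbf EY^2\le n+Cn^2\theta^{2\ell}\sum_{j_1,j_2\ge0}(\chi\theta^2)^{-j_1-j_2}\le Cn^2\theta^{2\ell}.\tag{C.2}$$
As $\mathbf EY\sim n\theta^\ell$, we get $q^*\ge c$.

*Case $a>1/\lambda$.* Take $\ell=\lceil\log N/\log(k\theta^2)\rceil$, and let $\mathcal P$ be all paths of this length whose signs reach $v$. Lemma C and Eq. (C.2) hold with no timing condition, that is, with $\zeta=1$ and $\chi=k$. It remains to show that a given path $\pi$, conditioned to be in $G$, lies in $\mathcal P$ with probability $1-o(1)$.

Choose $\delta>0$ with $S:=\tau-2\ge(1+3\delta)L$, and put $h=\lceil\sqrt{\log N}\rceil$. The following all hold with probability $1-o(1)$.

1. Every stretch of at most $2h$ nodes of $\pi\setminus\{i^*\}$ rings in order toward $v$ in each of the revision intervals $[0,\delta L]$ and $[S-\delta L,S]$. This follows from a Poisson tail bound and a union bound.
2. The last $h$ nodes have at least $h$ neighbors off $\pi$, because $k>1$.
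3. Some set $Z$ of at least $\alpha N$ nodes off $\pi$ has updates after revision time $\delta L$ that start chains to $v$. To see this, apply Lemma A in $G\setminus\pi$, backward in time from $S-\delta L$, with $h$ of those neighbors waiting.
4. Every stretch of $h$ nodes of $\pi$ before the last $h$ has a link to $Z$. These links are still unexposed, so the failure probability is at most $\ell e^{-ch}$.

Consequently every node of $\pi\setminus\{i^*\}$ has a revision update that starts a chain to $v$. That update reads the signs of all links at the node, so $\pi\in\mathcal P$. ∎

## Appendix D. Derivation of the RN and BP overlaps

We now prove Theorem 3.

*Part 1.* At $a=0$, the expression maximized in Eq. (1) is $\beta^{-1}\min\{1,k(1-\theta^\beta)/(k-1)\}$. It decreases in $\beta$, so $\gamma(0)=\gamma_1$.

*Part 2.* The upper bound follows from part 1. Given $G$, the schedule and the choices of neighbors, RN has $\mathbf E[\langle o_v\rangle s_v]=\theta^{d}\ge0$ at each visited node, where $d$ is the length of its copying path. If $k\theta\le1$, then $\gamma_1=1$ and the seed alone gives $q\ge1/N$.

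If $k\theta>1$, use Section C.1 with $\tau=1$ and $\nu=k\theta$. A fast path without shortcuts must be the copying path of $v$, so there is at most one. Hence $q\ge(1-o(1))n\theta^\ell$. As $K\to\infty$ and $\delta\to0$, the exponent of this bound tends to $(k\theta-1)/\lambda-1=-\gamma_1$.

*Part 3.* During the first pass of BP, messages from unvisited nodes are uniform. A visited neighbor $j$ sends a message whose bias has absolute value at most $\theta|\langle o_j\rangle|$. Biases $x_j$ combine as $\tanh\sum_j\operatorname{artanh}x_j$, and $\tanh$ is subadditive on $[0,\infty)$. Thus
$$|\langle o_i\rangle|\le\theta\sum_{j\in\partial i,\ j\text{ visited before }i}|\langle o_j\rangle| .$$
In the setting of Appendix B, iterate this inequality back to $O$. On $\mathcal E$ it gives $|\langle o_v\rangle|\le|O|\sum_{\pi\in\mathcal Q}\theta^{|\pi|}$.

Proposition B.1, applied as before with $\beta=1$, gives $\mathbf E|\langle o_v\rangle|\le N^{-\gamma_1+o(1)}$. With $\beta=2$ and Eq. (B.1), it gives $\mathbf EM_v^2\le N^{-\gamma_2+o(1)}$. Since $|\langle o_v\rangle|\le1$, the Cauchy–Schwarz inequality yields
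$$\mathbf E[\langle o_v\rangle s_v]=\mathbf E[\langle o_v\rangle M_v]\le\big(\mathbf E|\langle o_v\rangle|\cdot\mathbf EM_v^2\big)^{1/2}\le N^{-(\gamma_1+\gamma_2)/2+o(1)}.\qquad∎$$
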